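# Dynamic Rejection Sampling has the marginal distributions of the Metropolis-Hastings independence sampler

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In many Bayesian problems it is cheap to draw from the prior $p$, expensive to evaluate the likelihood $\ell$, and impossible to compute the constant that normalizes the posterior $\pi$. Rejection Sampling then needs an upper bound on the likelihood, and such a bound is seldom at hand. A natural remedy is to use the largest likelihood seen so far. Hegstad and Omre introduce this as the Reducible Markov chain Monte Carlo/Dynamic Rejection Sampling (RMcMC/DRS) algorithm, and compare it with the Metropolis-Hastings/Independent Proposal (MH/IP) algorithm. This article determines what the remedy costs after a finite number of steps.

The sample space $\Omega$ is an arbitrary measurable space. Throughout, $0<\ell<\infty$ and $\int\ell\,dp<\infty$. Put $w=\ell/\int\ell\,dp$, so that $\pi(dy)=w(y)p(dy)$. The function $w$ may be unbounded, and $\|\cdot\|$ is the total variation distance. The algorithms to be compared have a common form:

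**Initiate** a state $X_0$ and an envelope $C_0\ge w(X_0)$.

**Iterate** $n=1,2,\ldots$

$$
\begin{aligned}
&Y_n\sim p,\quad U_n\sim \mathrm{Unif}(0,1)\quad\text{independently of each other and of the past},\\
&X_n=\begin{cases}Y_n&\text{if } U_n<w(Y_n)/C_{n-1},\\ X_{n-1}&\text{otherwise},\end{cases}\\
&\text{choose a new envelope } C_n\ge w(X_n).
\end{aligned}
$$

The MH/IP algorithm takes $C_n=w(X_n)$, and its kernel is denoted $K$. The RMcMC/DRS algorithm takes

$$C_n=M_n=\max\{w(X_0),w(Y_1),\ldots,w(Y_n)\}.$$

Both use likelihood ratios only. The Markov chain version of Rejection Sampling (McMC/RS) takes a known constant $C_n=w_0\ge\sup w$.

For $\Omega=\{1,\ldots,m\}$ with $w_1\ge\cdots\ge w_m$, Theorem 7 of Hegstad and Omre bounds the distance to $\pi$ after $n$ steps of the RMcMC/DRS algorithm by

$$(1+\pi_1)(1-p_1)^n-\pi_1(1-1/w_1)^n. \tag{1}$$

The leading term is the probability that the single best state has not been proposed. It decays very slowly in a large space, whereas the MH/IP algorithm converges at the rate $(1-1/w_1)^n$. This suggests that the dynamic envelope carries a heavy price. The following results show that, for the distribution of $X_n$, it carries none.

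1. The RMcMC/DRS and MH/IP algorithms give $X_n$ exactly the same distribution, for every $n$ and every start. The same holds for a large class of envelopes that forget the past, including sliding and discounted maxima (Theorem 1). In a finite space with start $k$, the bound (1) is replaced by $(1-\pi_k)(1-1/w_1)^n$, and this rate is exact (Theorem 3).
2. In that class, among envelopes with $C_n\le M_n$, the MH/IP algorithm has the smallest autocovariances and the RMcMC/DRS algorithm the largest. This holds from any fixed starting state and for every run length (Theorem 2).
3. The coincidence is forced. Suppose an algorithm uses only the likelihood values of the start and the proposals, starts afresh at each record likelihood, and converges to $\pi$ on all finite spaces. Then it has the MH/IP distribution at every step (Theorem 4). This identifies all recursive envelope updates between the two algorithms that have the correct limit (Corollary 3).

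The MH/IP algorithm itself is well understood. Liu (1996) gives its eigenvalues, Smith and Tierney (1996) its $n$-step kernel, and Wang (2022) its exact rate for bounded $w$. Deligiannidis et al. (2024) treat unbounded $w$. Caffo, Booth and Davison (2002) study the running maximum as an envelope, with emphasis on the asymptotics of the accepted samples.

The closest work is Shin, Pang and Jun (2026). Their *uniform race* returns the proposal with the largest score $w(Y_i)/U_i$. They prove that it has the distribution of the MH/IP algorithm started from the prior; see also the priority representation in Kurennoy, Yarullin and Reid (2026). The scores are the basic tool here too, and the race is one member of the class in Theorem 1.

One further case of Theorem 1, the RMcMC/DRS algorithm started from the prior, could be assembled from existing results. Read backwards in time, this algorithm is the permute-and-flip mechanism of McKenna and Sheldon (2020), which Ding et al. (2021) identify with a race. That argument uses the overall maximum and does not cover envelopes that forget. The proof below rests instead on keeping the adaptation blind to the current state, a principle that Holden, Hauge and Holden (2009) use for adapting the proposal distribution.

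## 2 Metropolis-Hastings/Independent Proposal (MH/IP) algorithm

This section puts known facts into the form needed later; compare Smith and Tierney (1996) and Shin, Pang and Jun (2026).

Define the scores $S_n=w(Y_n)/U_n$. Step $n$ is an acceptance exactly when $S_n>C_{n-1}$. A change of variable gives

$$\Pr\{Y_n\in dy,\ S_n\in ds\}=\mathbf 1\{w(y)<s\}\,\pi(dy)\,s^{-2}ds. \tag{2}$$

Put $G(s)=\pi(w<s)$, and $\pi_{<s}=\pi(\cdot\mid w<s)$ when $G(s)>0$. By (2), given $S_n=s$ the proposal $Y_n$ has distribution $\pi_{<s}$. The score has the continuous distribution function

$$\lambda(s)=\int(1-w/s)_+\,dp,\qquad \lambda(0)=0,\qquad d\lambda(s)=G(s)s^{-2}ds.$$

In particular, $\lambda(s)=1-1/s$ when $s\ge\sup w$. Levels $s$ with $G(s)=0$ carry no $d\lambda$-mass.

For $s\ge0$ define a Markov kernel by

$$A_s(x,\cdot)=\begin{cases}\pi_{<s}&\text{if } w(x)<s\text{ and }G(s)>0,\\ \delta_x&\text{otherwise.}\end{cases}$$

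The sets $\{w<s\}$ are nested, so $A_sA_{s'}=A_{\max(s,s')}$. Also $\pi A_s=\pi$. On $L^2(\pi)$, with inner product $\langle\cdot,\cdot\rangle$, the operator $A_s$ is a conditional expectation. Hence $A_s$ and $P_s=I-A_s$ are orthogonal projections, and for $G(s)>0$

$$P_sg=(g-\pi_{<s}g)\,\mathbf 1\{w<s\}.$$

For a distribution function $F$ on $[0,\infty)$ write $K[F]=\int A_s\,dF(s)$. The maximum of two independent variables has the product of their distribution functions, and therefore

$$K[F]\,K[F']=K[FF']. \tag{3}$$

**Definition 1** *For $c\ge0$, the kernel $K_c$ is one step of the iteration from $x$ with envelope $\max\{c,w(x)\}$.*

Thus $K_0=K$, and $K_{w_0}$ is the McMC/RS kernel.

**Lemma 1** *One has $K_c=K[\lambda(\max\{\cdot,c\})]$. Consequently,*

$$K_c-K_b=\int_b^cP_u\,d\lambda(u)\qquad(0\le b\le c), \tag{4}$$

$$K^n(x,\cdot)=\int_0^\infty A_s(x,\cdot)\,d(\lambda^n)(s)\qquad(n\ge1). \tag{5}$$

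*The operator $K$ is positive semidefinite on $L^2(\pi)$ and commutes with every $P_u$.*

**Proof.** Condition on the score $s$. If $s\le c$ the chain stays. If $s>c$, it stays when $s\le w(x)$ and otherwise draws from $\pi_{<s}$, which is the action of $A_s$. Hence $K_c=\lambda(c)I+\int_c^\infty A_s\,d\lambda(s)$. Subtraction gives (4), and (3) gives (5). Finally, $K$ is an average of commuting orthogonal projections. □

## 3 Admissible Envelope/Dynamic Rejection Sampling (AE/DRS) algorithm

The class of algorithms to be studied obeys two rules. The memory carried by the envelope may not increase while a state is held, and it may not depend on which state is being held.

Let $\xi$ be any auxiliary randomness, with $X_0$, $\xi$ and the sequence $(Y_j,U_j)$ independent. Let $\tau_n$ be the time of the last acceptance up to step $n$, with $\tau_n=0$ if there is none. For $1\le t\le n$ put

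$$\mathcal F_n=\sigma(X_0,\xi,\ S_j,Y_j:j\le n),\qquad \mathcal G_{t,n}=\sigma(X_0,\xi,\ S_j:j\le n,\ Y_j:j\le n,\ j\ne t).$$

The second $\sigma$-field contains the whole history except the identity of proposal $t$.

**Definition 2** *An AE/DRS algorithm with base $b\ge0$ is the iteration of Section 1 with*

$$C_n=\max\{w(X_n),\,c_{\tau_n,n}\},$$

*where the floors $c_{t,n}$ satisfy $c_{0,n}=b$ and, for $1\le t\le n$:*

*(i) $c_{t,n}$ is $\mathcal G_{t,n}$-measurable;*

*(ii) $S_t\ge c_{t,t}\ge c_{t,t+1}\ge\cdots\ge b$ on the event $\{S_t>C_{t-1}\}$.*

By induction, $X_n$ and $C_n$ are $\mathcal F_n$-measurable. The first inequality in (ii) holds whenever $c_{t,t}\le C_{t-1}$. The following algorithms have base $0$.

- **MH/IP.** Take $c_{t,n}=0$.
- **RMcMC/DRS.** Take $c_{t,n}=C_{t-1}$. A rejected proposal has $w(Y_n)<S_n\le C_{n-1}$, so this gives $C_n=M_n$.
- **Sliding maximum.** Let $C_n=\max\{w(X_j):(n-L)_+\le j\le n\}$ for a fixed $L$. Take $c_{t,n}=\max\{w(X_j):(n-L)_+\le j<t\}$, an empty maximum being $0$.
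- **Discounted maximum.** Let $C_0=w(X_0)$ and $C_n=\max\{w(X_n),\psi(C_{n-1})\}$, with $\psi$ measurable and $0\le\psi(c)\le c$. Take for $c_{t,n}$ the $(n-t+1)$-fold iterate of $\psi$ applied to $C_{t-1}$. This reproduces the recursion, since an envelope that has dropped to the likelihood of the held state stays there until the next acceptance.
- **Uniform race.** Take $c_{t,n}=S_t$, so that $C_n=\max\{w(X_0),S_1,\ldots,S_n\}$.

The first four satisfy $C_n\le M_n$. With base $b$, the choice $c_{t,n}=C_{t-1}$ gives $C_n=\max\{b,M_n\}$. This is the RMcMC/DRS algorithm supplied with an initial guess $b$ of the maximum, and for $b=w_0\ge\sup w$ it is the McMC/RS algorithm.

The next lemma says that a state lying below the envelope is in equilibrium there. Define the event

$$E_n(u)=\{w(X_n)<u\le C_n\}.$$

**Lemma 2** *Consider an AE/DRS algorithm with base $b$, and let $u>b$ with $G(u)>0$. Then $\tau_n\ge1$ on $E_n(u)$. For $1\le t\le n$, bounded measurable $g$ and bounded $\mathcal G_{t,n}$-measurable $Z$,*

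$$E\{Z\,(g(X_n)-\pi_{<u}g);\ \tau_n=t,\ E_n(u)\}=0.$$

**Proof.** If $\tau_n=0$ then $C_n=\max\{w(X_n),b\}$, which excludes $E_n(u)$. For $t\ge1$ define

$$B=\{S_t>C_{t-1},\ \ c_{t,n}\ge u,\ \ S_j\le c_{t,j-1}\text{ for }t<j\le n\}.$$

By (i) and $\mathcal F_{t-1}\subset\mathcal G_{t,n}$, the event $B$ belongs to $\mathcal G_{t,n}$. The main step is the identity

$$\{\tau_n=t\}\cap E_n(u)=B\cap\{w(Y_t)<u\}. \tag{6}$$

On either side of (6), step $t$ is an acceptance and $w(Y_t)<u\le c_{t,n}$. By (ii), $c_{t,j}\ge u>w(Y_t)$ for $t\le j\le n$. So, for as long as $Y_t$ is held, the envelope at time $j$ equals $c_{t,j}$. Steps $t+1,\ldots,n$ are therefore all rejections exactly when $S_j\le c_{t,j-1}$ for all these $j$. This proves (6).

Given $\mathcal G_{t,n}$, the proposal $Y_t$ has distribution $\pi_{<S_t}$, by (2) and independence. On $B$ one has $S_t\ge u$, by (ii). The expectation in the lemma is thus

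$$E\left\{Z\,\mathbf 1_B\,\frac1{G(S_t)}\int_{\{w<u\}}(g-\pi_{<u}g)\,d\pi\right\}=0.\qquad\square$$

The main result follows.

**Theorem 1** *Consider an AE/DRS algorithm with base $b$ and $X_0\sim\nu$. For every $n\ge0$, the distribution of $X_n$ is $\nu K_b^n$. In particular, every AE/DRS algorithm with base $0$ gives $X_n$ the same distribution as the MH/IP algorithm.*

**Proof.** Let $g$ be bounded. Since $C_n\ge w(X_n)$, one has $E\{g(X_{n+1})\mid\mathcal F_n\}=K_{C_n}g(X_n)$. Since $C_n\ge b$, equation (4) gives

$$E\{g(X_{n+1})\mid\mathcal F_n\}=K_bg(X_n)+\int_b^\infty\mathbf 1_{E_n(u)}\,\big(g(X_n)-\pi_{<u}g\big)\,d\lambda(u). \tag{7}$$

For each $u>b$ with $G(u)>0$ the integrand has mean zero, by Lemma 2 with $Z=1$ summed over $t$. Fubini's theorem gives $E\{g(X_{n+1})\}=E\{K_bg(X_n)\}$, and the result follows by induction. □

Note that $X_n$ alone is in general not a Markov chain, that the adaptation need not diminish, and that the envelope need not converge. Every result on the $n$-step distribution of the MH/IP algorithm nevertheless transfers to the whole class. Two simple bounds are:

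**Corollary 1** *For an AE/DRS algorithm with base $0$, $X_0=x$ and $n\ge1$,*

$$\|\Pr\{X_n\in\cdot\}-\pi\|\le\lambda(u)^n+\pi(w>u)\qquad\text{for all }u\ge w(x).$$

*Hence the distance tends to zero, whether or not $w$ is bounded. If $w^*=\sup w<\infty$, then*

$$\|\Pr\{X_n\in\cdot\}-\pi\|\le\|\delta_x-\pi\|\,(1-1/w^*)^n.$$

**Proof.** Use Theorem 1 and (5). For $s>u$ with $G(s)>0$ one has $\|A_s(x,\cdot)-\pi\|=\pi(w\ge s)\le\pi(w>u)$, while the levels $s\le u$ have total mass $\lambda(u)^n$. This gives the first bound. For convergence, note that $\lambda(u)<1$, and let first $n$ and then $u$ tend to infinity.

For the second bound, $A_s(x,\cdot)=\pi$ when $s>w^*$. The other levels have mass $(1-1/w^*)^n$, and $\|\delta_xA_s-\pi\|=\|(\delta_x-\pi)A_s\|\le\|\delta_x-\pi\|$. □

One might expect a good initial guess of the maximum to help. For the distribution of $X_n$ it never does.

**Corollary 2** *Consider two AE/DRS algorithms with the same initial distribution and bases $b\le b'$. For every $n$, the distribution of $X_n$ under the first is at least as close to $\pi$ as under the second, in total variation and in every $f$-divergence.*

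**Proof.** If $\lambda(b')=0$, then $K_b=K_{b'}$ by (4). Otherwise

$$F(s)=\frac{\lambda(\max\{s,b\})}{\lambda(\max\{s,b'\})}$$

is continuous and nondecreasing, and equals $1$ for $s\ge b'$. It is thus a distribution function on $[0,\infty)$. By Lemma 1 and (3), $K_b^n=K_{b'}^nK[F^n]$. The Markov kernel $K[F^n]$ preserves $\pi$, so Theorem 1 and the data processing inequality give the result. □

The algorithms do differ in the dependence between samples. The ordering of Peskun (1973) concerns asymptotic variances of reversible Markov chains and does not apply to them. A comparison is still possible, and it holds at all finite times.

**Theorem 2** *Consider an AE/DRS algorithm with base $0$, started at a fixed state or from $\pi$. Let $h$ be a real function with $\pi(h^2)<\infty$, and put $\gamma(i,j)=\mathrm{Cov}\{h(X_i),h(X_j)\}$. Let $\gamma_{\rm MH}$ and $\gamma_{\rm DRS}$ be the same quantities for the MH/IP and RMcMC/DRS algorithms with the same start. For all $i\le j$:*

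*(a) $\gamma_{\rm MH}(i,j)\le\gamma(i,j)$.*

*(b) If $C_n\le M_n$ for all $n$, then $\gamma(i,j)\le\gamma_{\rm DRS}(i,j)$.*

*(c) If $X_0\sim\pi$ and $w^*=\sup w<\infty$, then $\gamma_{\rm DRS}(i,j)\le(1-1/w^*)^{j-i}\,\mathrm{Var}_\pi\{h\}$. The right side is the autocovariance of the stationary McMC/RS algorithm with $w_0=w^*$.*

*The estimators $n^{-1}\sum_{i=1}^nh(X_i)$ of the compared algorithms have equal means. Their variances and mean squared errors are therefore ordered in the same way, for every $n$.*

**Proof.** By (5), $K^n(x,\cdot)\le\delta_x+(n/w(x))\pi$. By Theorem 1, truncations of $h$ therefore converge in mean square at each time, and $h$ may be assumed bounded. Theorem 1 also gives equality of the means and settles the case $i=j$. Let $i<j$.

*(Proof of (a))* Put $g_r=K^{j-r-1}h$. Then

$$h(X_j)-K^{j-i}h(X_i)=\sum_{r=i}^{j-1}\big[g_r(X_{r+1})-Kg_r(X_r)\big].$$

Multiply by $h(X_i)$ and take expectations. By Theorem 1 the left side becomes $\gamma(i,j)-\gamma_{\rm MH}(i,j)$. By (7), term $r$ on the right becomes

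$$\int_0^\infty E\{h(X_i)\,(g_r(X_r)-\pi_{<u}g_r);\ E_r(u)\}\,d\lambda(u).$$

Split the expectation according to $\tau_r=t$. If $t>i$, then $h(X_i)$ is $\mathcal G_{t,r}$-measurable and the contribution vanishes by Lemma 2. If $t\le i$, then $X_i=X_r$, and by Lemma 2 this state has conditional distribution $\pi_{<u}$. The covariance of $h$ and $g_r$ under $\pi_{<u}$ is $\langle P_uh,P_ug_r\rangle/G(u)$. Since $P_u$ commutes with $K$,

$$\gamma(i,j)-\gamma_{\rm MH}(i,j)=\sum_{r=i}^{j-1}\int_{\{G>0\}}q_{i,r}(u)\,\langle P_uh,K^{j-r-1}P_uh\rangle\,\frac{du}{u^2}, \tag{8}$$

where $q_{i,r}(u)=\Pr\{\tau_r\le i,\ E_r(u)\}$. The inner products are nonnegative by Lemma 1, which proves (a).

*(Proof of (b))* By (8) it is enough to show that the RMcMC/DRS algorithm maximizes each $q_{i,r}(u)$. The envelope does not increase while a state is held. The event defining $q_{i,r}(u)$ therefore implies $E_i(u)$ and $S_{i+1},\ldots,S_r\le C_i$. Hence

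$$q_{i,r}(u)\le E\{\lambda(C_i)^{r-i};\ E_i(u)\}. \tag{9}$$

Equality holds for the RMcMC/DRS algorithm, whose envelope is constant between acceptances. With $f=\lambda^{r-i}$, which is continuous and nondecreasing, the right side of (9) equals

$$f(u)H(u)+\int_u^\infty H(v)\,df(v),\qquad H(v)=\Pr\{w(X_i)<u,\ C_i\ge v\}.$$

For $v\ge u$, Lemma 2 at level $v$ gives

$$H(v)=\frac{G(u)}{G(v)}\Pr\{E_i(v)\}=\frac{G(u)}{G(v)}\Big[\Pr\{C_i\ge v\}-\Pr\{w(X_i)\ge v\}\Big].$$

The last probability is the same for all the algorithms, by Theorem 1. Under the assumption $C_i\le M_i$, the first is largest when $C_i=M_i$. This proves (b).

*(Proof of (c))* Now $X_i\sim\pi$ and $C_i\le w^*$, so (9) gives

$$q_{i,r}(u)\le\lambda(w^*)^{r-i}G(u)\mathbf 1\{u\le w^*\}.$$

Also $K_{w^*}g=\lambda(w^*)g+\pi(g)/w^*$, so $K_{w^*}P_u=\lambda(w^*)P_u$. By (4), the right side of (8) is at most

$$\sum_{r=i}^{j-1}\big\langle h,\ K_{w^*}^{\,r-i}(K_{w^*}-K)K^{j-r-1}h\big\rangle=\big\langle h,(K_{w^*}^{\,j-i}-K^{j-i})h\big\rangle.$$

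Adding $\gamma_{\rm MH}(i,j)=\langle h,K^{j-i}h\rangle-\pi(h)^2$ gives (c). □

Hegstad and Omre obtain their variance comparison for the RMcMC/DRS algorithm once the envelope has reached its limit. Theorem 2 holds from the first step.

## 4 Reducible Markov chain Monte Carlo/Dynamic Rejection Sampling (RMcMC/DRS) algorithm

In this section $\Omega=\{1,\ldots,m\}$, all $p_i$ are positive, and $w_1\ge\cdots\ge w_m$. The replacement for (1) is:

**Theorem 3** *For the RMcMC/DRS algorithm started in state $k$, the distribution of $X_n$ is $K^n(k,\cdot)$, and*

$$\big|\mathbf 1\{k=1\}-\pi_1\big|\left(1-\frac1{w_1}\right)^n\le\|\Pr\{X_n\in\cdot\}-\pi\|\le(1-\pi_k)\left(1-\frac1{w_1}\right)^n.$$

**Proof.** The first assertion is Theorem 1, and the upper bound is Corollary 1. One has $A_s(k,\{1\})=\mathbf 1\{k=1\}$ for $s\le w_1$, and $A_s(k,\{1\})=\pi_1$ for $s>w_1$. By (5),

$$\Pr\{X_n=1\}-\pi_1=(\mathbf 1\{k=1\}-\pi_1)(1-1/w_1)^n,$$

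which gives the lower bound. □

The bound (1) is at least $(1-p_1)^n$, while Bernoulli's inequality gives

$$1-1/w_1=1-p_1/\pi_1\le(1-p_1)^{1/\pi_1}.$$

The exponent is thus improved by a factor of at least $1/\pi_1$. As an example, take a uniform prior on $10^6$ states and $w_1=10$. Then (1) exceeds $0.01$ for the first $4.6\cdot10^6$ steps, whereas Theorem 3 gives a distance below $0.01$ after $44$ steps.

The upper bound in Theorem 3 is the exact distance for the McMC/RS algorithm with the optimal constant $w_0=w_1$, see Theorem 4 of Hegstad and Omre. Knowing $w_1$ therefore brings no gain for the distribution of $X_n$.

The slow rate in (1) does have a meaning. It governs pairs of successive states.

**Proposition 1** *Let $m\ge3$, $w_1>w_2$ and $k\ne1$. For the RMcMC/DRS algorithm started in $k$, let $d_n$ be the total variation distance between the distribution of $(X_n,X_{n+1})$ and its limit $\pi_iK_{w_1}(i,j)$. Then $d_n/(1-p_1)^n$ is bounded away from $0$ and $\infty$ for large $n$.*

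**Proof.** Let $Q_n(i,j)=\Pr\{X_n=i\}K_{w_1}(i,j)$. By Theorem 3, $Q_n$ is within $(1-1/w_1)^n=o((1-p_1)^n)$ of the limit. Step $n+1$ follows $K_{w_1}$ except on the event $\{M_n<w_1\}$, which has probability $(1-p_1)^n$. This gives the upper bound.

On that event $M_n\le w_2$ and $X_n\ne1$. The probability of moving to a state $j\notin\{1,X_n\}$ is then at least $\pi_j/w_2$, compared with $\pi_j/w_1$ under $K_{w_1}$. Such a state exists because $m\ge3$. The probability that $X_n$ and $X_{n+1}$ are distinct and both differ from $1$ therefore exceeds its value under $Q_n$ by at least

$$(1-p_1)^n\,(1/w_2-1/w_1)\min_j\pi_j.$$

This gives the lower bound. □

## 5 Renewing algorithms

The MH/IP and RMcMC/DRS algorithms both accept a proposal with a record likelihood and then disregard everything before it. This section shows that this property, together with a correct limit, already determines the distribution at every step. The algorithms need not be of envelope form.

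**Definition 3** *A selection rule is a family of measurable probability vectors $a_n(\cdot\,;v_0,\ldots,v_n)$ on $\{0,\ldots,n\}$, $n\ge0$, not depending on $\Omega$, $p$ or $\ell$. With $Y_0=x$, it returns $X_n=Y_i$ with probability $a_n(i;\ell(Y_0),\ldots,\ell(Y_n))$.*

*The rule is renewing if, with $\rho$ the last index at which $\max_jv_j$ is attained,*

$$a_n(i;v_0,\ldots,v_n)=a_{n-\rho}(i-\rho;v_\rho,\ldots,v_n)\qquad(\rho\le i\le n).$$

*The rule is consistent if the distribution of $X_n$ converges to $\pi$ for every finite $\Omega$, all positive $p$ and $\ell$, and every $x$.*

**Theorem 4** *A renewing selection rule is consistent if and only if $X_n$ has distribution $K^n(x,\cdot)$ for every $\Omega$, $p$, $\ell$, $x$ and $n$.*

**Proof.** The MH/IP algorithm is a renewing rule, and it is consistent by Corollary 1. This proves sufficiency. For necessity, let a consistent renewing rule be given.

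*(Start at a strict maximum)* Fix $r\ge1$ and positive numbers $v_0,\ldots,v_r$ with $v_0>\max\{v_1,\ldots,v_r\}$. Take $\Omega=\{0,\ldots,r\}$, $\ell(i)=v_i$ and $x=0$, and put

$$\beta_j(i)=\Pr\{X_j=i,\ Y_1\ne0,\ldots,Y_j\ne0\}.$$

The rule does not depend on $p$, so $\beta_j(i)$ is a homogeneous polynomial of degree $j$ in $p_1,\ldots,p_r$. Its value is at most $(1-p_0)^j$. Decomposing at the last proposal of state $0$ gives

$$\Pr\{X_n=i\}=\beta_n(i)+p_0\sum_{j=0}^{n-1}\beta_j(i).$$

The limit as $n\to\infty$ exists, and consistency gives $\sum_{j\ge0}\beta_j(i)=\pi_i/p_0$. The same holds for the polynomials $\beta_j^{\rm MH}(i)$ of the MH/IP algorithm. Replace $(p_1,\ldots,p_r)$ by $\varepsilon(p_1,\ldots,p_r)$, adjusting $p_0$. This yields

$$\sum_{j\ge0}\varepsilon^j\big(\beta_j(i)-\beta_j^{\rm MH}(i)\big)=0\qquad(0<\varepsilon\le1).$$

Hence $\beta_r(i)=\beta_r^{\rm MH}(i)$ on the open simplex, and therefore as polynomials.

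The coefficient of $p_1\cdots p_r$ in $\beta_r(i)$ is the probability of returning item $i$, summed over the $r!$ orders in which items $1,\ldots,r$ can be proposed. So, when items of likelihood strictly below that of the start are proposed in uniformly random order, the two rules return each item with the same probability.

*(General case)* Rearranging $Y_1,\ldots,Y_n$ by an independent uniform permutation does not change their joint distribution. Condition on the original list, on the position $\rho$ of the last maximum in the rearranged list (the start having position $0$), and on the items in positions $1,\ldots,\rho$. The remaining items have likelihoods strictly below that of the item in position $\rho$, and their order is uniform. Both rules restart at $\rho$. By the first part they give $X_n$ the same conditional distribution, the case $\rho=n$ being trivial. □

Shin, Pang and Jun (2026) characterize the race among permutation-equivariant rules based on relative weights, by requiring the bound $(1-1/w^*)^n$ on every problem. Theorem 4 assumes renewal but no rate of convergence.

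It remains to ask which ways of updating the envelope are legitimate. Let $\varphi$ be measurable with

$$v\le\varphi(c,v)\le\max\{c,v\}\qquad(c,v>0).$$

Run the iteration with $\ell$ in place of $w$, and with $C_0=\ell(x)$ and $C_n=\varphi(C_{n-1},\ell(X_n))$. The two extreme choices of $\varphi$ are the MH/IP and RMcMC/DRS algorithms.

**Corollary 3** *For such a $\varphi$, exactly one of the following holds.*

*(a) $\varphi(c,v)=\max\{v,\psi(c)\}$ for a function with $0\le\psi(c)\le c$, and $X_n$ has distribution $K^n(x,\cdot)$ for every problem and every $n$.*

*(b) There is a problem with three states on which the distribution of $X_n$ converges to a limit other than $\pi$.*

*If $\varphi(tc,tv)=t\varphi(c,v)$ for all $t>0$, the updates in (a) are $\varphi(c,v)=\max\{v,\theta c\}$ with $0\le\theta\le1$.*

**Proof.** The two cases exclude each other by Corollary 1. The envelope never exceeds the largest likelihood seen. A proposal attaining that largest value is thus accepted, and the envelope is set to its likelihood. So the rule is renewing.

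Suppose (b) fails. The first part of the proof of Theorem 4 then applies with $r=2$. Take a start of likelihood $a$ and two items of likelihoods $v$ and $d$, with $a>v>d$. Note that $\varphi(a,a)=a$. The probabilities of ending at the item $d$, for the orders $(v,d)$ and $(d,v)$, are

$$\frac va\cdot\frac d{\varphi(a,v)}+\Big(1-\frac va\Big)\frac da\qquad\text{and}\qquad\frac da\left(1-\frac v{\max\{v,\varphi(a,d)\}}\right).$$

Their sum is

$$\frac{2d}a-\frac{vd}{a^2}+\frac{vd}a\left[\frac1{\varphi(a,v)}-\frac1{\max\{v,\varphi(a,d)\}}\right].$$

The bracket vanishes for the MH/IP algorithm, so it vanishes for $\varphi$. Thus $\varphi(a,v)=\max\{v,\varphi(a,d)\}$ whenever $a>v>d$.

In particular, $\varphi(a,\cdot)$ is nondecreasing on $(0,a)$. Put $\psi(a)=\lim_{d\downarrow0}\varphi(a,d)$, which is measurable and lies in $[0,a]$. Then $\varphi(a,v)=\max\{v,\psi(a)\}$ for $v<a$, and both sides equal $v$ for $v\ge a$. After rescaling from $\ell$ to $w$, this is a discounted maximum, and Theorem 1 gives (a). If $\varphi$ is homogeneous, then $\psi(c)=c\,\psi(1)$. □

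For example, moving the envelope halfway towards the current likelihood whenever the latter is smaller gives a wrong limit on some three-state problem. Multiplying the envelope by $0.99$ at each step, without letting it fall below the current likelihood, gives exactly the MH/IP distribution.

## 6 Closing remarks

With independent proposals and a positive likelihood, the RMcMC/DRS algorithm converges exactly as fast as the MH/IP algorithm, because the two have the same distribution at each step. The same is true of every admissible envelope with base $0$ and of every consistent renewing rule. None of these can therefore be faster than the MH/IP algorithm in this sense.

The choice of envelope affects only the dependence between samples. For averages over all the states of the chain, the MH/IP algorithm is best among the admissible envelopes with base $0$. The attraction of the RMcMC/DRS algorithm lies in its accepted samples, which are independent draws from $\pi$ once the envelope has reached $\sup w$.

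Theorem 1 concerns one deterministic time. It makes no claim about states observed at acceptance times, and Proposition 1 shows that joint distributions can converge at the slower rate of (1).

## References

Caffo, B. S., J. G. Booth, and A. C. Davison (2002). Empirical supremum rejection sampling. *Biometrika 89*(4), pp. 745–754.

Deligiannidis, G., P. E. Jacob, E. M. Khribch, and G. Wang (2024). On importance sampling and independent Metropolis-Hastings with an unbounded weight function. arXiv:2411.09514.

Ding, Z., D. Kifer, S. M. Saghaian N. E., T. Steinke, Y. Wang, Y. Xiao, and D. Zhang (2021). The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260.

Hegstad, B. K. and H. Omre. A comparison of Rejection Sampling and Metropolis-Hastings algorithm. Manuscript, Norwegian University of Science and Technology.

Holden, L., R. Hauge, and M. Holden (2009). Adaptive independent Metropolis-Hastings. *The Annals of Applied Probability 19*(1), pp. 395–413.

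Kurennoy, A., R. Yarullin, and F. Reid (2026). Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing 6*, pp. 113–119.

McKenna, R. and D. Sheldon (2020). Permute-and-flip: a new mechanism for differentially private selection. *Advances in Neural Information Processing Systems 33*.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika 60*(3), pp. 607–612.

Shin, S., J. Pang, and K.-S. Jun (2026). Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639.

Smith, R. L. and L. Tierney (1996). Exact transition probabilities for the independence Metropolis sampler. Preprint.

Wang, G. (2022). Exact convergence analysis of the independent Metropolis-Hastings algorithms. *Bernoulli 28*(3), pp. 2012–2033.
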